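# Sign-flip inference for spatial regression when the field and the noise have different symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear part of a spatial regression can be tested by flipping signs at the data locations, or in the eigenbasis of the smoothing matrix. The first symmetry suits heteroscedastic noise and the second suits a random spatial field, but their sum has in general neither. We construct a test for a scalar coefficient that controls the Type-I error in every finite sample, whenever the error is a linear combination of known vectors with jointly sign-symmetric coefficients. The vectors may be linearly dependent, and no moment, sparsity or incoherence condition is imposed. For independent sub-Gaussian coefficients of controlled size, a bounded frame constant, and a covariate for which two explicit indices are small, the test is asymptotically equivalent to an oracle that knows the magnitude of every hidden coefficient. In Gaussian models with a correct working covariance and variances bounded below, the conditions on the indices are necessary, up to a logarithmic factor, for oracle power at all levels. The smoothing parameter can be selected from a finite grid without losing the finite-sample guarantee. In spatial regression with differential regularization, the test then attains the asymptotic power of generalized least squares under the Gaussian working model, given conditions on the leverages and on the effective rank of a Gaussian covariate. The constants in the test are explicit but conservative.

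*Keywords:* distribution-free inference, heteroscedasticity, randomization test, roughness penalty, semiparametric regression.

*2020 MSC:* Primary 62G10, Secondary 62G09, 62H11

## 1. Introduction

This work develops finite-sample tests for regression models whose error is a sum of components with different sign symmetries. The motivation comes from Spatial Regression with Partial Differential Equation regularization (SR-PDE) [20], where $z_i=w_i\beta+f(\mathbf p_i)+\epsilon_i$, with $f$ a spatial field and $\epsilon_i$ a measurement error.

Ferraccioli, Sangalli and Finos [9] propose two tests on $\beta$. The first, following [14], flips the score contributions of the data locations. The second, inspired by the rotated residuals of [15], flips the contributions of the eigenvectors of the smoothing matrix. The eigen sign-flip test is developed further in [4, 10], with asymptotic guarantees.

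The two kinds of flips protect against different things. Flips at the locations preserve the law of independent symmetric errors, whatever their variances and tails. Flips in the eigenbasis preserve the law of a random field with independent symmetric spectral coefficients, whatever its spectrum. Spatial data contain both components. If these were observed separately, each could be flipped in its own basis, and the test would be exact. Only their sum is observed, and neither group preserves its law. Nor can the sum be separated without further structure, such as sparsity in incoherent bases [7]. We ask whether the guarantee and the power of this infeasible test can nonetheless be obtained.

The closest results do not answer this question. The classical bounds under orthant symmetry [8] concern a single basis. The finite-sample tests for multi-way clustering in [11] assume that the whole error array is invariant under a group. The exact tests in [12] remove fixed effects by contrasts, and removing the field in this way would also remove a covariate that lies in the finite element space. Approximate symmetry [3], score flips for clustered data [1] and random shifts [23] lead to asymptotic guarantees.

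Here we give a positive answer. Theorem 1 provides a test of level $\alpha\le 1/5$, for every design and sample size, under the sole assumption that the hidden coefficients are jointly sign-symmetric. It covers any number of components and a data-driven choice among finitely many smoothing parameters.

The power is governed by two indices. The index $\eta_k$ measures how much of the covariate is explained by $k$ of the $J$ vectors that generate the error. The index $q$ measures how well the variance of the score can be recovered from the sum. For independent sub-Gaussian coefficients of controlled size and a bounded frame constant, Theorem 2 gives oracle power if $(q+\eta_k^2)\log(3J)\to0$ for every fixed $k$. In the Gaussian models of Theorem 3, oracle power at all levels requires $q+\eta_k^2\to0$ for every fixed $k$. Proposition 1 shows that the logarithm multiplying $\eta_k^2$ cannot be dropped. Theorems 4 and 5 give conditions under which the test adapts to the smoothing parameter and attains, for Gaussian errors, the power of generalized least squares (GLS).

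The main difficulty is that large hidden coefficients can cancel, so that the data do not reveal their size. We show that, with high probability, the data bound all but a few of them. The remaining few enter only through their sum, which the data also bound. The proof borrows the separation of the largest terms of a random-sign sum, used for instance in [16], and a triangular argument in the spirit of [17]. Our variance estimator is a relaxed form of Rao's minimum norm estimator [19]; optimized quadratic variance bounds are also studied in [13]. The treatment of the smoothing parameter follows the principle of Berger and Boos [2].

Section 2 sets out the model. Section 3 defines the test and establishes its level. Section 4 studies its power, and Section 5 verifies the conditions for SR-PDE. Section 6 discusses the limits of the results.

## 2. Model

### 2.1. Discrete smoother

Let $\boldsymbol\Psi$ be the $n\times N_{\mathcal T}$ matrix of finite element basis functions evaluated at the data locations, assumed of full column rank. Let $\mathbf P$ be the positive semidefinite penalty matrix. Simultaneous diagonalization [6] gives

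$$
\mathbf S_\lambda=\boldsymbol\Psi(\boldsymbol\Psi^\top\boldsymbol\Psi+n\lambda\mathbf P)^{-1}\boldsymbol\Psi^\top=\sum_{l=1}^{N_{\mathcal T}}\frac{\mathbf u_l\mathbf u_l^\top}{1+\lambda\nu_l},
$$

where the orthonormal vectors $\mathbf u_l$ and the numbers $\nu_l\ge0$ do not depend on $\lambda$. Collect in $\mathbf X$ the unpenalized vectors, those with $\nu_l=0$. For a field in the finite element space, the model reads

$$
\mathbf z=\mathbf w\beta+\mathbf X\boldsymbol\gamma+\sum_{l:\nu_l>0}\tilde f_l\,\mathbf u_l+\sum_{i=1}^n\epsilon_i\mathbf e_i, \tag{1}
$$

with $\mathbf e_i$ the coordinate vectors. Unlike [9], we regard the penalized coefficients $\tilde f_l$ as random.

### 2.2. Superposed symmetries

We work with the more general model

$$
\mathbf z=\mathbf w\beta+\mathbf X\boldsymbol\gamma+\sum_{j=1}^J\xi_j\mathbf a_j, \tag{2}
$$

where $\beta$ is a scalar, $\mathbf X$ is any matrix of nuisance covariates, and the *atoms* $\mathbf a_j\in\mathbb R^n$ are known. All statements are conditional on the covariates and atoms, unless otherwise specified.

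**Assumption 1.** For every $\boldsymbol\pi\in\{-1,1\}^J$, the vectors $(\pi_j\xi_j)_j$ and $(\xi_j)_j$ have the same distribution.

The magnitudes $|\xi_j|$ may be arbitrarily dependent and need not have moments. In (1), Assumption 1 allows an arbitrary spectrum together with arbitrary heteroscedasticity. Model (2) also covers crossed random effects, by taking group indicators as further atoms.

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\zeta_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Remark 1.** Requiring both kinds of flips to reject does not give a valid test. Take an orthonormal basis $(\mathbf u_l)$ with entries $\pm n^{-1/2}$, and set $p=\lfloor n^{1/4}\rfloor$. Let $\mathbf w=\sum_{i\le p}(\mathbf e_i+\mathbf u_i)$ and $\mathbf z=\sum_{i\le p}(\pi_i\mathbf e_i+\pi_i'\mathbf u_i)$, with independent random signs. Then $\mathbf w^\top\mathbf z$ is asymptotically normal with variance $2p\{1+o(1)\}$. In either basis, $p$ contributions to this statistic have magnitude $1+o(1)$, and the squares of the others sum to $O(1)$. Both reference distributions are thus asymptotically normal with half the correct variance. The two tests reject together with limiting probability $2\bar\Phi(\zeta_\alpha/\sqrt2)$, which is about $0.166$ for $\alpha=0.05$.

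## 3. Hypothesis testing

We test $H_0:\beta=\beta_0$ against $H_1:\beta\ne\beta_0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 3.1. The superposition test

A *filter* is a fixed matrix $\mathbf A$ with $\mathbf A\mathbf X=\mathbf 0$ and $|\mathbf A\mathbf w|=1$. Given a filter, set

$$
\mathbf v=\mathbf A\mathbf w,\qquad \mathbf y=\mathbf A(\mathbf z-\mathbf w\beta_0),\qquad T=\mathbf v^\top\mathbf y .
$$

When $\mathbf A$ is proportional to $(\mathbf I-\mathbf S_\lambda)^{1/2}$, the statistic $T$ is proportional to the score statistic of [9].

Let $\mathbf b_j=\mathbf A\mathbf a_j/|\mathbf A\mathbf a_j|$, with $\mathbf b_j=\mathbf 0$ if $\mathbf A\mathbf a_j=\mathbf 0$. Put $x_j=\xi_j|\mathbf A\mathbf a_j|$ and $c_j=\mathbf b_j^\top\mathbf v$. Then

$$
\mathbf y=(\beta-\beta_0)\mathbf v+\sum_jx_j\mathbf b_j,\qquad T=\beta-\beta_0+\sum_jc_jx_j .
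$$

The *oracle test* knows all the $|x_j|$. It rejects when $|T|$ exceeds the $1-\alpha$ quantile of $\big|\sum_j\pi_jc_j|x_j|\big|$ under independent uniform signs $\pi_j$.

Let $\boldsymbol\Pi_I$ be the orthogonal projection onto the span of $\{\mathbf b_j:j\in I\}$, and define the seminorm $M_k(\mathbf x)=\max_{|I|\le k}|\boldsymbol\Pi_I\mathbf x|$. The two indices of the design are

$$
\eta_k=M_k(\mathbf v),\qquad q=\min_{\mathbf Q=\mathbf Q^\top}\Big\{\|\mathbf Q\|_F+\sum_j\big|\mathbf b_j^\top\mathbf Q\mathbf b_j-c_j^2\big|\Big\}. \tag{3}
$$

Fix a minimizer $\mathbf Q$, and estimate the standard deviation of $T$ by $\hat s=\{\max(\mathbf y^\top\mathbf Q\mathbf y,0)\}^{1/2}$.

Now let $\Lambda$ index $m\ge1$ filters; we add a subscript $\lambda$ when needed. The *frame constant* $\kappa$ is the maximum of $1$ and of $\|\sum_j\mathbf b_j\mathbf b_j^\top\|$ over the filters. For $0<\alpha\le1/5$ and $0<\delta\le\alpha/2$, set

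$$
L=\lceil\log_2(7m/\delta)\rceil,\qquad k=m\lceil2\kappa L\rceil,\qquad \Gamma=5\{2\kappa k\log(3J)\}^{1/2}.
$$

For each filter define

$$
\omega=\sqrt{2q}+3\eta_k/\alpha,\qquad \hat D=5\sqrt{\kappa L}\;\omega\,M_k(\mathbf y).
$$

We retain the nonempty set of filters

$$
\hat\Lambda=\Big\{\lambda:\ \hat s_\lambda+\Gamma^3\hat D_\lambda\le\min_{\lambda'\in\Lambda}\big(\hat s_{\lambda'}+3\Gamma^4\hat D_{\lambda'}\big)\Big\}.
$$

The *superposition test* rejects $H_0$ when

$$
|T_\lambda|>\zeta_{\alpha-\delta}\,(\hat s_\lambda+\hat D_\lambda)\quad\text{for every }\lambda\in\hat\Lambda. \tag{4}
$$

With one filter there is no selection, and (4) is a studentized score test with the correction $\hat D$.

### 3.2. Sums with random signs

We use three known facts about independent uniform signs $\pi_j$. Let $\mathbf d$ be a nonzero real vector.

- Hoeffding's inequality gives $\Pr(|\sum_j\pi_jd_j|>x|\mathbf d|)\le2e^{-x^2/2}$.
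- By the Berry–Esseen inequality [21], the distribution function of $\sum_j\pi_jd_j/|\mathbf d|$ differs from $\Phi$ by at most $0.56\max_j|d_j|/|\mathbf d|$.
- If $Z$ is a polynomial of degree two in the signs, then $(E|Z|^p)^{1/p}\le(p-1)(EZ^2)^{1/2}$ for $p\ge2$ [18, Chapter 9].

The first lemma shows that many large coefficients are unlikely to hide one another.

**Lemma 1.** *Let $\mathbf y=\sum_j\pi_j\theta_j\mathbf b_j$, with fixed $\theta_j\ge0$. Suppose that $\mathbf b_j\neq\mathbf 0$ and $\theta_j\ge\theta$ for at least $2\kappa L$ indices. Then $\Pr\{M_L(\mathbf y)<\theta/\sqrt2\}\le2^{-L}$.*

**Proof.** Let $I$ be the set of these indices. We choose $j_1,\dots,j_L\in I$ recursively. If $\boldsymbol\Pi$ projects onto the span of $\mathbf b_{j_1},\dots,\mathbf b_{j_{i-1}}$, then

$$
\sum_{j\in I}|\boldsymbol\Pi\mathbf b_j|^2\le\kappa(i-1)<|I|/2,
$$

so we can choose $j_i$ with $|\boldsymbol\Pi\mathbf b_{j_i}|^2<1/2$. The orthonormal Gram–Schmidt vectors $\mathbf g_1,\dots,\mathbf g_L$ of this sequence satisfy $\mathbf g_i^\top\mathbf b_{j_i}>1/\sqrt2$. Moreover,

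$$
\mathbf g_i^\top\mathbf y=\pi_{j_i}\theta_{j_i}\,\mathbf g_i^\top\mathbf b_{j_i}+Z_i,
$$

where $Z_i$ does not involve $\pi_{j_1},\dots,\pi_{j_i}$.

Reveal first all the other signs, and then $\pi_{j_L},\dots,\pi_{j_1}$ in this order. When $\pi_{j_i}$ is revealed, $Z_i$ is already known. Hence $|\mathbf g_i^\top\mathbf y|\ge\theta/\sqrt2$ with conditional probability at least $1/2$. Since $|\mathbf g_i^\top\mathbf y|\le M_L(\mathbf y)$ for each $i$, the result follows. $\square$

**Lemma 2.** *For every real vector $\mathbf d$ and $0<a\le1/5$,*

$$
\Pr\Big(\Big|\sum_j\pi_jd_j\Big|>\zeta_a|\mathbf d|+\frac2a\max_j|d_j|\Big)\le a .
$$

**Proof.** We may assume $|\mathbf d|=1$. Put $\zeta=\zeta_a\ge1.28$ and $x=2\max_j|d_j|/a$.

Suppose $x\le1$. Convexity of $\bar\Phi$ on $[0,\infty)$ and the bound $\bar\Phi(\zeta+1)\le e^{-\zeta-1/2}\bar\Phi(\zeta)$ give $2\bar\Phi(\zeta+x)\le a(1-0.75x)$. The Berry–Esseen error for the two tails is at most $0.56ax$, which proves the claim.

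If $x>1$, Hoeffding's inequality bounds the probability by $2e^{-(\zeta+1)^2/2}$. This is at most $a$, because for $\zeta\ge1.28$ we have $\bar\Phi(\zeta)\ge e^{-\zeta^2/2}/\{\sqrt{2\pi}(1+\zeta)\}$ and $e^{\zeta+1/2}\ge\sqrt{2\pi}(1+\zeta)$. $\square$

**Lemma 3.** *If a random vector $\mathbf t$ satisfies $E\exp(\mathbf g^\top\mathbf t)\le\exp(\tau^2|\mathbf g|^2/2)$ for all $\mathbf g$, then*

$$
\Pr\{M_k(\mathbf t)^2>4\tau^2k\log(3J)\}\le2^{-k}.
$$

**Proof.** Assume $\tau>0$, let $|I|\le k$, and let $\mathbf g$ be an independent standard Gaussian vector. Then

$$
E\exp\Big(\frac{|\boldsymbol\Pi_I\mathbf t|^2}{4\tau^2}\Big)=E\exp\Big(\frac{\mathbf g^\top\boldsymbol\Pi_I\mathbf t}{\sqrt2\,\tau}\Big)\le E\exp\Big(\frac{|\boldsymbol\Pi_I\mathbf g|^2}{4}\Big)\le2^{k/2}.
$$

It suffices to consider the sets of size $\min(k,J)$, of which there are at most $J^k$. Markov's inequality then bounds the probability by $(\sqrt2/3)^k$. $\square$

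### 3.3. Finite-sample level

**Theorem 1.** *Consider model (2) with any covariates, atoms and finite family of filters. Let $0<\alpha\le1/5$ and $0<\delta\le\alpha/2$. Under $H_0$ and Assumption 1, the test (4) rejects with probability at most $\alpha$.*

**Proof.** Condition on the magnitudes $|\xi_j|$. For each filter we can write $\mathbf y=\sum_j\pi_j\theta_j\mathbf b_j$, where $\theta_j=|x_j|$ and the independent uniform signs are common to all filters.

For each filter take the indices of the $\lceil2\kappa L\rceil$ largest $\theta_j$, or all indices if there are fewer. Let $H$ be the union of these sets, so that $|H|\le k$. For each filter define

$$
\mathbf h=\sum_{j\in H}\pi_j\theta_j\mathbf b_j,\qquad \mathbf t=\mathbf y-\mathbf h,\qquad \bar\theta=\max_{j\notin H}\theta_j,\qquad \tilde s^2=\sum_{j\notin H}c_j^2\theta_j^2,
$$

where an empty maximum is zero. Also set

$$
\rho=\sqrt{2\kappa L}\,\bar\theta,\qquad R=|\mathbf h|+\rho,\qquad D=\omega R .
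$$

Let $\mathcal H$ be generated by the signs in $H$. The quantities $\mathbf h$, $R$, $D$ and $\tilde s$ are $\mathcal H$-measurable. The vector $\mathbf t$ is independent of $\mathcal H$, and its covariance is at most $\kappa\bar\theta^2\mathbf I$.

*Step 1: an event of probability at least $1-\delta$.* For each filter consider the inequalities

$$
\begin{gathered}
\bar\theta\le\sqrt2\,M_k(\mathbf y),\qquad |\mathbf h^\top\mathbf t|\le\rho|\mathbf h|,\qquad |\mathbf h^\top\mathbf Q\mathbf t|\le\rho|\mathbf Q\mathbf h|,\\
|\mathbf t^\top\mathbf Q\mathbf t-E\,\mathbf t^\top\mathbf Q\mathbf t|\le\sqrt2\,\rho^2\|\mathbf Q\|_F,\qquad M_k(\mathbf t)^2\le4\kappa\bar\theta^2k\log(3J).
\end{gathered} \tag{5}
$$

They are trivial if $\bar\theta=0$. Otherwise the first fails with probability at most $2^{-L}$, by Lemma 1. The second and third each fail with probability at most $2e^{-L}$, by Hoeffding's inequality given $\mathcal H$.

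The centered quadratic form in the fourth has variance

$$
2\sum_{j\ne j',\ j,j'\notin H}\theta_j^2\theta_{j'}^2(\mathbf b_j^\top\mathbf Q\mathbf b_{j'})^2\le2\kappa^2\bar\theta^4\|\mathbf Q\|_F^2 .
$$

The threshold is therefore at least $2L$ standard deviations. The moment inequality with $p=L$ bounds the failure probability by $2^{-L}$. Lemma 3 gives the same bound for the fifth inequality.

Hence the event $\mathcal E$ that (5) holds for all filters has probability at least $1-7m2^{-L}\ge1-\delta$.

*Step 2: the hidden quantities are controlled by the data.* Work on $\mathcal E$. Since $\mathbf h$ lies in the span of at most $k$ of the $\mathbf b_j$,

$$
|\mathbf h|^2=\mathbf h^\top\mathbf y-\mathbf h^\top\mathbf t\le|\mathbf h|\{M_k(\mathbf y)+\rho\}.
$$

Together with $\rho\le2\sqrt{\kappa L}\,M_k(\mathbf y)$, this gives $R\le5\sqrt{\kappa L}\,M_k(\mathbf y)$. In the other direction,

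$$
M_k(\mathbf y)\le|\mathbf h|+M_k(\mathbf t)\le R\{2k\log(3J)/L\}^{1/2}.
$$

These two bounds show that

$$
D\le\hat D\le\Gamma D. \tag{6}
$$

Next, expand $\mathbf y^\top\mathbf Q\mathbf y$ in $\mathbf h$ and $\mathbf t$. By (5),

$$
|\mathbf y^\top\mathbf Q\mathbf y-\tilde s^2|\le\|\mathbf Q\|_F\big(|\mathbf h|^2+2\rho|\mathbf h|+\sqrt2\rho^2\big)+\bar\theta^2\sum_j|\mathbf b_j^\top\mathbf Q\mathbf b_j-c_j^2|\le2qR^2 .
$$

It follows that

$$
|\hat s-\tilde s|\le\sqrt{2q}\,R\le D. \tag{7}
$$

*Step 3: a retained filter that depends only on $\mathcal H$.* Let $\lambda^*$ minimize $\tilde s_\lambda+2\Gamma^4D_\lambda$, with a fixed rule for ties. It is $\mathcal H$-measurable. On $\mathcal E$, (6) and (7) give, for every $\lambda$,

$$
\hat s_{\lambda^*}+\Gamma^3\hat D_{\lambda^*}\le\tilde s_{\lambda^*}+2\Gamma^4D_{\lambda^*}\le\tilde s_\lambda+2\Gamma^4D_\lambda\le\hat s_\lambda+3\Gamma^4\hat D_\lambda .
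$$

Thus $\lambda^*\in\hat\Lambda$ on $\mathcal E$.

*Step 4: conclusion.* Put $a=\alpha-\delta$, and evaluate all quantities at $\lambda^*$. Suppose that $\mathcal E$ holds and the test rejects. By (6), (7) and $\zeta_a\ge1$,

$$
|T|>\zeta_a(\hat s+D)\ge\zeta_a\tilde s+3\eta_kR/\alpha .
$$

We have $|\mathbf v^\top\mathbf h|\le\eta_kR$, $|c_j|\le\eta_k$, $\bar\theta\le R/2$ and $a\ge\alpha/2$. Therefore

$$
\Big|\sum_{j\notin H}\pi_jc_j\theta_j\Big|>\zeta_a\tilde s+\frac{2\eta_kR}{\alpha}\ge\zeta_a\tilde s+\frac2a\max_{j\notin H}|c_j\theta_j| .
$$

Given $\mathcal H$, the filter $\lambda^*$ is fixed. By Lemma 2, the left side exceeds the right side with probability at most $a$. The rejection probability is thus at most $a+\delta=\alpha$. $\square$

Inverting the test gives confidence sets for $\beta$ with coverage at least $1-\alpha$ under Assumption 1.

**Remark 2.** The minimization in (3) is a convex program, whereas $M_k$ involves a search over subsets. With one filter, the proof only needs $D\le\hat D$ from (6), so $M_k(\mathbf y)$ and $\eta_k$ can be replaced by upper bounds. Suppose for instance that $k\max_{j\ne j'}|\mathbf b_j^\top\mathbf b_{j'}|\le1/2$. Then twice the sum of the $k$ largest $(\mathbf b_j^\top\mathbf x)^2$ lies between $M_k(\mathbf x)^2$ and $3M_k(\mathbf x)^2$, and sorting suffices.

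## 4. Asymptotic properties

We now consider sequences of problems with fixed $\alpha\le1/5$, and omit the index $n$. Let $s^2=\operatorname{Var}(T)$. The power function of the two-sided Gaussian test is

$$
\mathcal P(\mu)=\Phi(\mu-\zeta_\alpha)+\Phi(-\mu-\zeta_\alpha).
$$

**Lemma 4.** *If the $x_j$ are independent and centered, with $Ex_j^4\le\tau^4$, then*

$$
E(\hat s-s)^2\le3q\{\kappa\tau^2+(\beta-\beta_0)^2\}.
$$

**Proof.** Let $\mathbf y_0=\sum_jx_j\mathbf b_j$ and $\Delta=\beta-\beta_0$. The mean of $\mathbf y_0^\top\mathbf Q\mathbf y_0$ differs from $s^2$ by at most $\tau^2\sum_j|\mathbf b_j^\top\mathbf Q\mathbf b_j-c_j^2|$. Its variance is at most $2\kappa^2\tau^4\|\mathbf Q\|_F^2$. The other terms of $\mathbf y^\top\mathbf Q\mathbf y$ have expected absolute value at most $\|\mathbf Q\|_F(\Delta^2+2|\Delta|\sqrt\kappa\,\tau)$. Adding these bounds and using $(\hat s-s)^2\le|\mathbf y^\top\mathbf Q\mathbf y-s^2|$ gives the result. $\square$

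### 4.1. Equivalence with the oracle

**Assumption 2.** The $x_j$ are independent and symmetric, $s>0$, and $E\exp(tx_j)\le\exp(K^2s^2t^2/2)$ for all $j$ and $t$, with $K$ fixed.

This asks the filter to standardize the error up to a constant factor. The individual variances remain unknown and may all differ.

**Theorem 2.** *Consider one filter, with $\kappa$ bounded and Assumption 2 satisfied. Suppose that $\delta\to0$ and*

$$
L^2(q+\eta_k^2)\log(3J)\to0. \tag{8}
$$

*Under $\beta=\beta_0+\mu s$, with $\mu$ fixed, the superposition test and the oracle test agree with probability tending to one. Their rejection probability tends to $\mathcal P(\mu)$. A sequence $\delta\to0$ satisfying (8), depending only on the design, exists whenever*

$$
(q+\eta_k^2)\log(3J)\to0\quad\text{for every fixed }k. \tag{9}
$$

**Proof.** Lemma 4 gives $\hat s/s\to1$ in probability. Lemma 3, with $\tau^2=\kappa K^2s^2$, gives $M_k(\mathbf y)=O_p[s\{k\log(3J)\}^{1/2}]$. Since $k=O(L)$, condition (8) implies $\hat D=o_p(s)$. The critical value in (4) is therefore $s\{\zeta_\alpha+o_p(1)\}$.

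Moreover $\sum_jc_j^4\le\kappa\eta_1^2\to0$, so that $\sum_jc_j^4Ex_j^4=o(s^4)$. Lyapunov's theorem gives $T/s\to N(\mu,1)$ in distribution. The same bound gives $\sum_jc_j^2x_j^2/s^2\to1$ and $\max_j|c_jx_j|/s\to0$ in probability. By the Berry–Esseen inequality, the oracle critical value is also $s\{\zeta_\alpha+o_p(1)\}$. This proves the agreement and the limiting power.

Under (9), the expression in (8) tends to zero for each fixed $L$. It therefore does so when $L\to\infty$ slowly enough. $\square$

**Remark 3.** If $q$ is not small, one can use $\mathbf Q_+=\sum_jc_j^2\mathbf b_j\mathbf b_j^\top$ instead of $\mathbf Q$. It satisfies $\mathbf b_j^\top\mathbf Q_+\mathbf b_j\ge c_j^2$ and $\|\mathbf Q_+\|_F\le\kappa\eta_1$. With one filter, only the upper bound on $\tilde s$ in (7) is needed, so Theorem 1 holds with $\mathbf Q_+$ and with $q$ replaced by $\kappa\eta_1$. Under the conditions of Theorem 2, with the same replacement, the critical value is asymptotically $\zeta_\alpha[\operatorname{tr}\{\mathbf Q_+\operatorname{Cov}(\mathbf y)\}]^{1/2}$. For two orthonormal bases and $\operatorname{Cov}(\mathbf y)=s^2\mathbf I$, this is $\sqrt2$ times the oracle value.

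### 4.2. Necessity of the conditions

Call a possibly randomized test based on $\mathbf y$ *valid* if it has level $\alpha$ under every null law satisfying Assumption 1. When the kernel of $\mathbf A$ is the span of $\mathbf X$, the tests based on $\mathbf y$ are all the tests invariant to $\boldsymbol\gamma$.

**Theorem 3.** *Let the $x_j$ be independent $N(0,s^2\tau_j^2)$, where $s>0$ and $\sum_j\tau_j^2\mathbf b_j\mathbf b_j^\top$ is the identity on the range of $\mathbf A$. Suppose that, for some $\mu>0$, a sequence of valid tests has average power at least $\mathcal P(\mu)-o(1)$ at the two alternatives $\beta_0\pm\mu s$. Then:*

*(a) $\eta_k\to0$ for every fixed $k<\log_2(1/\alpha)$;*

*(b) if the $\tau_j$ with $\mathbf b_j\ne\mathbf 0$ are bounded below by a fixed $\tau>0$, then $q\to0$.*

**Proof.** Rescale so that $s=1$. Under the null law $P_0$ of the statement, $\mathbf y$ is standard Gaussian on the range of $\mathbf A$. Let $\varphi$ be the given test and $\varphi^*=\mathbf 1\{|T|>\zeta_\alpha\}$. The likelihood ratio of the mixture of the two alternatives is $\mathcal L(T)=e^{-\mu^2/2}\cosh(\mu T)$. The level and power of $\varphi$ imply

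$$
E_0\big[(\varphi^*-\varphi)\{\mathcal L(T)-\mathcal L(\zeta_\alpha)\}\big]\le o(1).
$$

The integrand equals $|\varphi^*-\varphi|\,|\mathcal L(T)-\mathcal L(\zeta_\alpha)|$, and $T\sim N(0,1)$. Hence $E_0|\varphi-\varphi^*|\to0$. By the Cauchy–Schwarz inequality, the same holds under any laws whose likelihood ratios to $P_0$ have bounded second moments.

For (a), suppose that $\eta_k\ge\eta>0$ along a subsequence. There is a unit vector $\mathbf g=\sum_{j\in I}d_j\mathbf b_j$ with $|I|\le k$ and $\mathbf v^\top\mathbf g\ge\eta$. Fix $t>0$ and add $t\pi_jd_j$ to $x_j$ for $j\in I$, with new independent signs. Assumption 1 still holds. With probability at least $2^{-k}$ all the new signs are positive, and then $\mathbf y\sim N(t\mathbf g,\mathbf I)$. The likelihood ratio of this law has second moment $e^{t^2}$. Validity thus gives $\alpha\ge2^{-k}\mathcal P(t\eta)$. Letting $t\to\infty$ contradicts $2^{-k}>\alpha$.

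For (b), write the absolute values in (3) as a maximum over $\mathbf d\in[-1,1]^J$. The minimax theorem gives

$$
q=\max\Big\{\mathbf v^\top\mathbf B\mathbf v:\ \mathbf B=\sum_jd_j\mathbf b_j\mathbf b_j^\top,\ \max_j|d_j|\le1,\ \|\mathbf B\|_F\le1\Big\}.
$$

Take a maximizer, put $t=\min(\tau^2,1/2)$, and replace the variances by $\tau_j^2+td_j$ for $\mathbf b_j\neq\mathbf 0$. This gives the null law $N(\mathbf 0,\mathbf I+t\mathbf B)$. Its likelihood ratio has second moment $\det(\mathbf I-t^2\mathbf B^2)^{-1/2}\le(1-t^2)^{-1/2}$, and under it $T\sim N(0,1+tq)$. Validity gives $2\bar\Phi(\zeta_\alpha/\sqrt{1+tq})\le\alpha+o(1)$, so $q\to0$. $\square$

In the setting of part (b), Assumption 2 holds and $\kappa$ is bounded. There, (9) is sufficient for oracle power at all levels, and (9) without the logarithm is necessary. The next result shows that the logarithm cannot be removed from (9) in general.

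**Proposition 1.** *For every $\mu>0$ there are designs with $\mathbf A=\mathbf I$, bounded $\kappa$, $q\log J\to0$, $J\to\infty$ and $\eta_k^2\log J=O(1)$ for every fixed $k$, with the following property. Under $N(\mathbf 0,\mathbf I)$ errors, every valid test has average power at most $2\alpha+o(1)$ at $\beta_0\pm\mu$.*

**Proof.** Let $n=2p$, with $p$ a power of two. Let $\mathbf g_0,\dots,\mathbf g_{p-1}$ be orthonormal, with entries $0$ in the first $p$ coordinates and $\pm p^{-1/2}$ in the others. Take no nuisance covariates, and set

$$
\mathbf w=\mathbf v=\mathbf g_0,\qquad \theta^2=\tfrac12\log p,\qquad \mathbf d_j=\mu\mathbf v+\theta\mathbf g_j\quad(1\le j<p).
$$

The atoms are $\mathbf e_1,\dots,\mathbf e_n$ and the vectors $\mathbf e_j+n^{-2}\mathbf d_j$. Then $\kappa\le3$ for large $n$, and the matrix $\operatorname{diag}(v_i^2)$ shows that $q=O(n^{-1/2})$.

A combination of $k$ atoms has the form $\mathbf x_1+\mathbf x_2$, where $\mathbf x_1$ combines at most $k$ of the $\mathbf d_j$ and $\mathbf x_2$ has at most $k$ nonzero entries. These vectors satisfy

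$$
|\mathbf x_1^\top\mathbf x_2|\le\sqrt{\frac{k(k+1)}p}\,|\mathbf x_1||\mathbf x_2|,\qquad |\mathbf v^\top\mathbf x_1|\le\frac{\mu\sqrt k}{\theta}|\mathbf x_1|,\qquad |\mathbf v^\top\mathbf x_2|\le\sqrt{\frac kp}\,|\mathbf x_2| .
$$

Hence $\eta_k^2=O(1/\log n)$.

For each $j$, adding $n^2\pi(\mathbf e_j+n^{-2}\mathbf d_j)+n^2\pi'\mathbf e_j$ to the Gaussian error, with independent signs $\pi,\pi'$, preserves Assumption 1. The added vector equals each of $\pm\mathbf d_j$ with probability $1/4$. The average over $j$ of $N(\pm\mathbf d_j,\mathbf I)$ has chi-square divergence $(e^{\theta^2}-1)/(p-1)\to0$ from $N(\pm\mu\mathbf v,\mathbf I)$. Averaging the level constraint over $j$ shows that the sum of the two powers is at most $4\alpha+o(1)$. $\square$

### 4.3. Selection of the filter

Let $s_G^2>0$ be the smallest variance of a linear unbiased estimator of $\beta$, and let $T_G+\beta_0$ be the GLS estimator that attains it. For Gaussian errors with known covariance, the GLS test has power $\mathcal P(\mu)$ at $\beta_0+\mu s_G$.

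**Theorem 4.** *Let the $\xi_j$ be independent centered Gaussian variables, with $\kappa$ bounded and $\delta\to0$. Suppose that some filter $\lambda_0\in\Lambda$, which need not be known, satisfies*

$$
\|\operatorname{Cov}(\mathbf y_{\lambda_0})\|\le\big[1+o\{1/\log(2m)\}\big]s_G^2,\qquad \Gamma^{14}\big(q_{\lambda_0}+\eta_{k,\lambda_0}^2\big)\to0 .
$$

*Then, for fixed $\mu$, the superposition test has power at least $\mathcal P(\mu)-o(1)$ at $\beta_0+\mu s_G$.*

**Proof.** For a given filter let $\bar\tau^2=\max_j\operatorname{Var}(x_j)$. Since $T+\beta_0$ is linear and unbiased, $s_G^2\le s^2\le\kappa\bar\tau^2$. Lemma 4 and Markov's inequality give

$$
\Pr(|\hat s-s|>\Gamma\sqrt q\,\bar\tau)=O(\Gamma^{-2}),
$$

uniformly over the filters. One of the variables $\mathbf b_j^\top\mathbf y$ is Gaussian with variance at least $\bar\tau^2$, so $\Pr\{M_k(\mathbf y)<\bar\tau/\Gamma^2\}\le\Gamma^{-2}$. We also have $m/\Gamma^2\le1/L\to0$. Hence, with probability tending to one,

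$$
|\hat s_\lambda-s_\lambda|\le\Gamma^3\hat D_\lambda\quad\text{for all }\lambda\in\Lambda .
$$

By Lemma 3, also $\hat D_{\lambda_0}\le C\Gamma^2\omega_{\lambda_0}s_G$ with probability tending to one, for a constant $C$. On these events every $\lambda\in\hat\Lambda$ satisfies

$$
\max(s_\lambda,\ \hat s_\lambda+\hat D_\lambda)\le\hat s_\lambda+\Gamma^3\hat D_\lambda\le s_{\lambda_0}+4\Gamma^4\hat D_{\lambda_0}\le(1+\varepsilon)s_G. \tag{10}
$$

Here $\varepsilon\ge0$ is deterministic, and $\varepsilon\log(2m)\to0$ by the hypotheses, since $\log(2m)\le\Gamma$.

By the optimality of GLS, $T_\lambda-T_G$ is centered Gaussian with variance $s_\lambda^2-s_G^2$. Its largest absolute value over the deterministic set $\{\lambda:s_\lambda\le(1+\varepsilon)s_G\}$ is therefore $O_p[s_G\{\varepsilon\log(2m)\}^{1/2}]=o_p(s_G)$. By (10), the test rejects whenever $|T_G|/s_G>\zeta_\alpha+o_p(1)$. Since $T_G/s_G\sim N(\mu,1)$, the result follows. $\square$

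## 5. Application to SR-PDE

We return to model (1), with filters $\mathbf A_\lambda=\mathbf R_\lambda/|\mathbf R_\lambda\mathbf w|$, where $\mathbf R_\lambda=(\mathbf I-\mathbf S_\lambda)^{1/2}$. Theorem 1 applies on any domain and to any covariate outside the span of $\mathbf X$.

To study power, we draw the covariate from a Gaussian field, in line with the simulations of [9]. Let $\mathbf w\sim N(\mathbf 0,\mathbf C)$ be independent of the errors. The matrix $\mathbf C$ is not used by the test. Define the effective rank

$$
r_\lambda=\operatorname{tr}(\mathbf C_\lambda)/\|\mathbf C_\lambda\|,\qquad \mathbf C_\lambda=\mathbf R_\lambda\mathbf C\mathbf R_\lambda .
$$

Let $\ell$ be the largest diagonal entry of the orthogonal projection onto the range of $\boldsymbol\Psi$.

**Assumption 3.** For the sequence $\lambda=\lambda_n$, one of the following holds:

(i) $\ell\le1/8$, and $r_\lambda$ grows faster than every power of $\log n$;

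(ii) $\max_i(\mathbf S_\lambda)_{ii}\le1/2$, and $r_\lambda/\sqrt n$ grows faster than every power of $\log n$.

For linear elements, $\ell$ is at most the largest leverage of separate linear fits within the triangles. Case (i) thus allows a bounded number of well spread observations per triangle. Case (ii) allows a node at every data location.

**Theorem 5.** *Under Assumption 3, take $\delta=\alpha/(2\log n)$ and fix $\mu$. The following conditional statements hold in probability with respect to $\mathbf w$.*

*(a) Suppose that, for some $\sigma>0$, the variables $\epsilon_i/\sigma$ and $\sqrt{\lambda\nu_l}\,\tilde f_l/\sigma$ are independent, symmetric and uniformly sub-Gaussian, with variances bounded away from zero. Under $\beta=\beta_0+\mu s$, the test with the single filter $\mathbf A_\lambda$ agrees with the oracle with probability tending to one, and its power tends to $\mathcal P(\mu)$.*

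*(b) Suppose that these variables are independent $N(0,1)$, as in the Gaussian model associated with the penalty [22]. Let $\sigma$ and $\lambda\in[n^{-B},n^B]$ be unknown, with $B$ fixed. Let $\Lambda$ consist of the points $e^{i/\log n}\in[n^{-B},en^B]$, $i\in\mathbb Z$, whose smoothing matrices have diagonal entries at most $1/2$. Then the test has power at least $\mathcal P(\mu)-o(1)$ at $\beta_0+\mu s_G$.*

**Proof.** The filtered atoms are the $\mathbf u_l$ with $\nu_l>0$ and the vectors $\mathbf R_\lambda\mathbf e_i/\{1-(\mathbf S_\lambda)_{ii}\}^{1/2}$. Thus $J\le2n$ and $\kappa\le3$. In both parts, $m$, $L$, $k$ and $\Gamma$ are bounded by powers of $\log n$.

We first bound the two indices. Put $\mathbf g=\mathbf R_\lambda\mathbf w$. The ratio $|\mathbf g|^2/\operatorname{tr}(\mathbf C_\lambda)$ has mean one and variance at most $2/r_\lambda$. Lemma 3 then gives

$$
\eta_k^2=O_p(k\log n/r_\lambda).
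$$

In case (i), let $\mathbf G$ have entries $(\mathbf b_j^\top\mathbf b_{j'})^2$. Its diagonal is one, and its block for the eigenvectors is the identity. In the block for the locations, the off-diagonal row sums are at most $\ell/(1-\ell)^2$, because $(\mathbf S_\lambda^2)_{ii}\le\ell$. In the mixed block, the sums over eigenvectors are at most $\ell/(1-\ell)$, and the sums over locations are at most $1/(1-\ell)$. Hence

$$
\|\mathbf G-\mathbf I\|\le\frac{\ell}{(1-\ell)^2}+\frac{\sqrt\ell}{1-\ell}<0.6 .
$$

Let $\mathbf d$ solve $\mathbf G\mathbf d=(c_j^2)_j$. The matrix $\sum_jd_j\mathbf b_j\mathbf b_j^\top$ makes the sum in (3) vanish, and its squared Frobenius norm is $\mathbf d^\top\mathbf G\mathbf d\le2.5\sum_jc_j^4$. Therefore $q\le3\eta_1$, for every covariate.

In case (ii), project $\mathbf g\mathbf g^\top$ onto the span of the $\mathbf b_j\mathbf b_j^\top$, in the Frobenius inner product. Divided by $|\mathbf g|^2$, this projection makes the sum in (3) vanish. The span has dimension at most $J$, and $\operatorname{Var}(\mathbf g^\top\mathbf B\mathbf g)\le2\|\mathbf C_\lambda\|^2$ whenever $\|\mathbf B\|_F=1$. The expected squared norm of the projection is thus at most $\|\mathbf C_\lambda\|_F^2+2J\|\mathbf C_\lambda\|^2$. It follows that $q=O_p(r_\lambda^{-1/2}+\sqrt n/r_\lambda)$.

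In either case, $q+\eta_k^2$ tends to zero in probability faster than every power of $1/\log n$.

For the errors, let $\boldsymbol\Sigma_\lambda=\mathbf I+\sum_{\nu_l>0}(\lambda\nu_l)^{-1}\mathbf u_l\mathbf u_l^\top$. Then $\mathbf R_\lambda\boldsymbol\Sigma_\lambda\mathbf R_\lambda$ is the projection onto the orthogonal complement of $\mathbf X$. In part (a), it follows that $s$ is at least a constant multiple of $\sigma/|\mathbf g|$. Each $x_j$ is sub-Gaussian at that scale. Assumption 2 holds, and Theorem 2 applies.

In part (b), $s_G^2=\sigma^2/|\mathbf g|^2$. Let $\lambda_0$ be the first point $e^{i/\log n}$ not smaller than $\lambda$. It belongs to $\Lambda$, since the smoothing matrix decreases with its parameter. The matrices involved commute, and

$$
\mathbf R_\lambda^2\preceq\mathbf R_{\lambda_0}^2\preceq e^{1/\log n}\mathbf R_\lambda^2 .
$$

Hence $\|\operatorname{Cov}(\mathbf y_{\lambda_0})\|\le e^{1/\log n}s_G^2$ and $r_{\lambda_0}\ge e^{-1/\log n}r_\lambda$. The bounds on the indices therefore hold at $\lambda_0$. Since $m=O(\log^2n)$, Theorem 4 applies. $\square$

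**Remark 4.** Assumption 3 permits covariates with no independent noise component. Suppose that the positive $\nu_l$ are of order $l^2$, the Weyl order in the plane, and that $\mathbf X$ has a bounded number of columns. Let $\mathbf C$ be proportional to $\sum_ll^{-a}\mathbf u_l\mathbf u_l^\top$, with $0\le a<3$. If $N_{\mathcal T}\ge\lambda^{-1/2}\to\infty$, summing the eigenvalues $l^{-a}\lambda\nu_l/(1+\lambda\nu_l)$ shows that $r_\lambda$ is at least of order $\lambda^{-\min(1,3-a)/2}$. The rank condition in (i) then holds whenever $\lambda$ decreases polynomially in $n$. Such a covariate lies entirely in the finite element space, so projecting out the field would leave no information on $\beta$. The bound $a<3$ corresponds to a covariate less than one derivative smoother than the field, which is the planar threshold for consistent estimation found in [5].

## 6. Discussion

Distribution-free inference based on sign symmetry does not require the observed error to be invariant under the sign changes. Symmetry of its hidden components is enough for finite-sample control of the level. Under the conditions of Theorem 2, observing only their sum costs no asymptotic power. In SR-PDE, one test can therefore protect against both an unknown spectrum and unknown heteroscedasticity.

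The results have several limits. The penalized part of the field is random and sign-symmetric in a known basis, given the covariates. A deterministic field is covered only through $\mathbf X$, and a field whose signs depend on the covariate is excluded. The coefficient under test is a scalar. We do not know whether the logarithm multiplying $q$ in (9) is needed.

The constants are also far from practical. With one filter, $\kappa=2$ and $\delta=0.01$, we have $L=10$ and $k=40$, and the correction $\hat D$ would dominate at the sample sizes considered in [9]. No simulations are reported here. Dropping the correction leaves a test that is asymptotically exact under the conditions of Theorem 2, but Theorem 1 no longer covers it. A sharper finite-sample calibration is the main practical question left open.
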